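# Robust-to-Dynamics Convex Semialgebraic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of a convex function over the initial conditions whose trajectory under $x_{k+1}=Gx_k$ never leaves a closed convex set. The function and the set are semialgebraic and all data are algebraic, which covers linear, convex quadratic and semidefinite programs. For every matrix $G$, we compute one convex "constraint at infinity" whose addition makes the finite-horizon relaxations exact after finitely many steps. No stability, boundedness or interior point is assumed. Hence feasibility is decidable and every finite optimal value is an algebraic number, although the feasible set need not be semialgebraic. For nonresonant instances, which include all those with diagonalizable $G$, we prove that exact optimization is Turing equivalent to the Positivity Problem for simple linear recurrences, even with convex initial constraints and integer variables. The algorithm needs no oracle in dimension at most three, nor for polyhedral constraints and an open dense set of matrices.**

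***Index Terms*— Robust optimization, semi-infinite programming, integer programming, invariant sets, linear recurrences.**

## I. Introduction

A robust optimization problem typically has infinitely many constraints, and much of the subject is about when finitely many will do [1]. In *robust-to-dynamics optimization* (RDO), introduced by Ahmadi and Günlük [2], the constraints are generated by a dynamical system. For linear dynamics in discrete time, the problem is

$$v=\inf_x\{f(x):\ G^kx\in\Omega,\ k=0,1,2,\ldots\}. \tag{1}$$

Let $\mathbb A$ be the field of real algebraic numbers. In this paper, *semialgebraic* means defined by a Boolean combination of polynomial inequalities with coefficients in $\mathbb A$. The input to (1) consists of

1) a closed convex semialgebraic set $\Omega\subseteq\mathbb R^n$ and a convex function $f:\mathbb R^n\to\mathbb R$ with semialgebraic graph;

2) a matrix $G\in\mathbb A^{n\times n}$.

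We also consider the version with a closed convex semialgebraic initial set $X$ and integer variables:

$$\inf_x\{f(x):\ x\in X\cap(\mathbb Z^p\times\mathbb R^{n-p}),\ G^kx\in\Omega,\ k=0,1,2,\ldots\}. \tag{2}$$

To *solve* such a problem *exactly* is to decide feasibility, boundedness and attainment, to output the optimal value as an algebraic number when it is finite, and to output an algebraic optimal point when the value is attained.

If $\Omega$ is a polyhedron that is bounded and has the origin in its interior, and the spectral radius of $G$ is less than one, then finitely many values of $k$ suffice [2], [3], [4]. None of these three hypotheses can be dropped [3]. The stated goal of [3] is to understand the complexity of every type of RDO problem, including linear, convex quadratic, second order cone, semidefinite and integer programs.

Testing even one point leads to the *Positivity Problem*: given $H,a,x_0$ over $\mathbb A$, is $a^TH^kx_0\ge0$ for all $k\ge0$? Its restriction to diagonalizable $H$ is *Simple Positivity*. We ask whether optimizing over a continuum of trajectories is any harder than checking one.

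Call an eigenvalue *rotating* if none of its positive powers is real. Call an instance *nonresonant* if at least one of the following holds:

- **(N1)** $G$ is diagonalizable over $\mathbb C$;
- **(N2)** $G$ has no rotating eigenvalue;
- **(N3)** $\Omega$ is given by linear inequalities and every rotating eigenvalue of $G$ is semisimple.

Our results are as follows, where equivalence means Turing equivalence.

| Problem | Dynamics | Result |
|---|---|---|
| (1) | any $G$ | Finitely convergent relaxations, algebraic value, decidable feasibility (Theorem 2.4) |
| (1), $f$ strictly convex and coercive, $\Omega$ given by weak polynomial inequalities | any $G$ | Exact solution is equivalent to Positivity (Corollary 2.5) |
| (2) | nonresonant | Exact solution is equivalent to Simple Positivity (Theorems 4.1 and 5.1) |
| (2) | $n\le3$; or (N2); or $\Omega$ polyhedral and $G$ in an open dense set | Exact solution with no oracle (Corollary 5.2) |

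These are results on computability, and we claim no running time bounds. For resonant instances of (1) with a linear objective, we show that a finite value is algebraic and can be approximated, but we do not reduce its exact computation to Positivity. Section V explains why resonance is an obstacle.

The closest earlier work concerns the termination of linear loops, which is the feasibility question for (1); see the survey [5]. It is decidable for polyhedra [6], [7] and for compact semialgebraic sets [8]. For polyhedra, the sets of eventually feasible points are described by convex semialgebraic sets in [9] (diagonalizable $G$) and [10] (general $G$), in order to decide termination over the integers. Lemmas 2.3 and 3.1 extend these descriptions to convex semialgebraic constraints. Termination allows any finite part of a trajectory to be ignored, whereas an objective or an initial set does not. For a *single* trajectory of a diagonalizable system, the reduction to Simple Positivity is due to [11]. We also use the trajectory cones of [12], a closed-cone argument from semi-infinite programming [13], and branching on flat directions as in [14].

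For integer recurrences, Positivity was shown decidable up to order five in [15], and Simple Positivity up to order nine in [16]. A recent work entitled *The Skolem problem in arbitrary order and positivity for simple recurrences* is cited in [17]. We have not examined it and do not use it. Any decision procedure for Simple Positivity over $\mathbb A$ removes the oracle from Theorem 4.1.

We use standard facts on semialgebraic sets [18] and convex sets [19]. In particular, quantifiers can be eliminated effectively, so closures, affine hulls and infima of semialgebraic data are computable. Such an infimum lies in $\mathbb A$ if it is finite, and algebraic points are dense in every semialgebraic set. We write $\operatorname{ri}$ for the relative interior and set $\dim\emptyset=-1$.

## II. The constraint at infinity

For a sequence of closed convex sets $\Omega_0,\Omega_1,\ldots\subseteq\mathbb R^d$, define

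$$\mathcal S=\bigcap_{k\ge0}\Omega_k,\qquad \mathcal S_r=\bigcap_{k\le r}\Omega_k,\qquad \mathcal E=\bigcup_{r\ge0}\bigcap_{k\ge r}\Omega_k,\qquad \mathcal K=\operatorname{cl}\mathcal E. \tag{3}$$

All four sets are convex, and $\mathcal S\subseteq\mathcal E$. For problem (1) we take $\Omega_k=\{x:G^kx\in\Omega\}$. Then $\mathcal S$ is the feasible set, and we call $\mathcal K$ the *constraint at infinity*.

*Example 2.1:* Let $G=\operatorname{diag}(1,\frac12,\frac14)$, $\Omega=\{x_1+x_2+x_3\ge0\}$ and $f(x)=x_1$. A point is feasible when $x_1+x_2s+x_3s^2\ge0$ for $s=1,\frac12,\frac14,\ldots$. Each of these inequalities defines a facet, so $\mathcal S$ is not semialgebraic. The optimal value is $0$. Every truncated linear program has value $-\infty$, since $\mathcal S_r$ contains the ray through $(-1,2^r,0)$. Here $\mathcal K=\{x_1\ge0\}$, and adding this constraint closes the gap at $r=0$.

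The example suggests three questions.

1) Can $\mathcal K$ always be described finitely and computed?
2) Does minimizing over $\mathcal K\cap\mathcal S_r$ always give $v$ for some finite $r$?
3) What does it take to recognize such an $r$?

This section answers the first two.

### A. Structural results

We will use the following observation:

$$\text{each }x\in\operatorname{ri}\mathcal K\text{ has a neighborhood in }\operatorname{aff}\mathcal K\text{ that lies in }\Omega_k\text{ for all large }k. \tag{4}$$

Indeed, $\operatorname{ri}\mathcal K=\operatorname{ri}\mathcal E$, so a simplex with vertices in $\mathcal E$ is such a neighborhood.

*Lemma 2.1:* For any sequence of closed convex sets with $\mathcal K\ne\emptyset$, exactly one of the following holds:

(a) $\dim(\mathcal K\cap\mathcal S_r)<\dim\mathcal K$ for some $r$;

(b) $\dim\mathcal S=\dim\mathcal K$, and for every convex $f:\mathbb R^d\to\mathbb R$ there is an $r$ with $\inf_{\mathcal S}f=\inf_{\mathcal K\cap\mathcal S_r}f$.

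*Proof:* The alternatives exclude each other because $\mathcal S\subseteq\mathcal K\cap\mathcal S_r$. After intersecting all sets with $\operatorname{aff}\mathcal K$, we may assume $\dim\mathcal K=d$.

Let $\mathcal U$ be the set of unit vectors $(y,\beta)\in\mathbb R^{d+1}$ such that $y^Tx\le\beta$ is valid on $\mathcal K$ or on some $\Omega_k$. This set is compact. Indeed, a convergent sequence in $\mathcal U$ has a subsequence that is either valid on one fixed set, or valid on sets $\Omega_{k_j}$ with $k_j\to\infty$. In the second case the limit is valid on $\mathcal E$, and hence on $\mathcal K$.

Suppose $0\in\operatorname{conv}\mathcal U$. Then $\sum_i\lambda_i(y_i,\beta_i)=0$ for finitely many elements of $\mathcal U$ and weights $\lambda_i>0$. For large $r$, all these inequalities are valid on $\mathcal K\cap\mathcal S_r$, so all hold there with equality. Since $(y_1,\beta_1)\ne0$, we obtain (a).

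Otherwise, there are $(z,z_0)$ and $\delta>0$ with $\beta z_0-y^Tz\ge\delta$ on $\mathcal U$. As $(0,1)\in\mathcal U$, we have $z_0>0$. The ball of radius $\delta/z_0$ about $z/z_0$ satisfies every inequality in $\mathcal U$, so it lies in $\mathcal S$. Thus $\dim\mathcal S=d$.

In this case the convex cone generated by $\mathcal U$ is closed, because $\operatorname{conv}\mathcal U$ is compact and misses the origin. It contains every inequality $(y',\beta')$ valid on $\mathcal S$. If it did not, separation would give $(x,x_0)$ with $\beta x_0-y^Tx\ge0$ on $\mathcal U$ and $\beta'x_0-y'^Tx<0$. Adding a small positive multiple of $(z,z_0)$ makes $x_0>0$, and then $x/x_0\in\mathcal S$ violates $(y',\beta')$. Consequently, every inequality valid on $\mathcal S$ is valid on some $\mathcal K\cap\mathcal S_r$.

Finally, the set $\{x:f(x)<\inf_{\mathcal S}f\}$ is open, convex and disjoint from $\mathcal S$. If it is nonempty, some inequality valid on $\mathcal S$ is violated by all of its points. It therefore misses some $\mathcal K\cap\mathcal S_r$, which proves (b). ■

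To compute $\mathcal K$, we separate rotation from growth. Let $U$ act as $\lambda/|\lambda|$ on the generalized eigenspace of each eigenvalue $\lambda\ne0$ of $G$, and as the identity on that of $0$. Put $D=GU^{-1}$. The matrices $U$ and $D$ commute and have entries in $\mathbb A$, and the eigenvalues of $D$ are the numbers $|\lambda|$. Let

$$\mathbb T=\operatorname{cl}\{U^k:k\ge0\}.$$

This is a compact abelian group, and each of its nonempty open subsets contains $U^k$ for infinitely many $k$. It is also semialgebraic and computable. Indeed, write $U=\sum_j\omega_j\Pi_j$ with spectral projectors $\Pi_j$. By Kronecker's theorem, $\mathbb T$ consists of the matrices $\sum_jz_j\Pi_j$ in which the $z_j$ have modulus one and satisfy all multiplicative relations of the $\omega_j$. A basis for these relations is computable [20].

*Lemma 2.2:* Let $\Phi(x,Y)$ be a first-order formula over the reals, with coefficients in $\mathbb A$, in a vector $x$ and a matrix $Y$. For each real $x$, the truth value of $\Phi(x,D^t)$ is constant for all large integers $t$. The set of $x$ for which it is eventually true is semialgebraic and computable. For algebraic $x$, a threshold for $t$ is computable.

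*Proof:* Eliminate quantifiers. For each polynomial $g$ in the resulting formula and for $t\ge n$, the Jordan form of $D$ gives

$$g(x,D^t)=\sum_jt^{e_j}\mu_j^t\,q_j(x).$$

Here the $q_j$ are polynomials over $\mathbb A$, the $\mu_j$ are positive algebraic numbers, and the pairs $(\mu_j,e_j)$ are listed in strictly decreasing lexicographic order. The eventual sign is that of the first nonzero $q_j(x)$, or zero if there is none. This is a semialgebraic condition on $x$. For algebraic $x$, elementary estimates give a time after which that term dominates. ■

The next lemma is where convexity and dynamics interact. It shows that, away from the relative boundary of $\mathcal E$, the rotation can be chosen independently of time.

*Lemma 2.3:* For problem (1), let

$$\mathcal W=\{x:\ \text{for all large }t,\ \ D^t\tau x\in\Omega\ \text{ for every }\tau\in\mathbb T\}.$$

Then $\operatorname{ri}\mathcal E\subseteq\mathcal W\subseteq\mathcal E$.

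*Proof:* Taking $\tau=U^t$ gives the second inclusion. For the first, let $M=\operatorname{aff}\mathcal E$. Since $G\mathcal E\subseteq\mathcal E$, we have $GM\subseteq M$. By Hermite interpolation, $U=\varphi(G)$ for a real polynomial with $\varphi(1)=1$. Thus $U$ is an affine combination of powers of $G$. It follows that $UM\subseteq M$, and so $\tau M\subseteq M$ for all $\tau\in\mathbb T$.

Choose a Euclidean norm in which $U$ is an isometry, and let $x\in\operatorname{ri}\mathcal E$. By (4), there are $\epsilon>0$ and $k_0$ such that $G^kx'\in\Omega$ whenever $k\ge k_0$, $x'\in M$ and $\|x'-x\|<2\epsilon$. Fix $\tau_0\in\mathbb T$ and consider the statement

$$D^t\tau x\in\Omega\quad\text{for all }\tau\in\mathbb T\text{ with }\|\tau x-\tau_0x\|<\epsilon. \tag{5}$$

Infinitely many $t\ge k_0$ satisfy $\|U^tx-\tau_0x\|<\epsilon$. For such a $t$, and $\tau$ as in (5), the point $x'=U^{-t}\tau x$ lies in $M$ and satisfies $\|x'-x\|=\|\tau x-U^tx\|<2\epsilon$. Hence $D^t\tau x=G^tx'\in\Omega$.

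So (5) holds for infinitely many $t$. By Lemma 2.2, with $x,\tau_0,\epsilon$ and the coefficients of the norm as parameters, it holds for all large $t$. Finitely many of the open sets $\{\tau:\|\tau x-\tau_0x\|<\epsilon\}$ cover $\mathbb T$. Therefore $x\in\mathcal W$. ■

### B. Finite convergence for every matrix

*Theorem 2.4:* Consider any instance of (1), and let $v_r=\inf\{f(x):x\in\mathcal K\cap\mathcal S_r\}$.

(i) The set $\mathcal K$ is semialgebraic and computable from $\Omega$ and $G$. The instance is feasible if and only if $\mathcal K\neq\emptyset$.

(ii) We have $v_r=v$ for all large $r$. In particular, $v\in\mathbb A\cup\{\pm\infty\}$.

(iii) If $v$ is finite, then for any rational $\epsilon>0$ one can compute an $r$ and an algebraic $x\in\mathcal S$ with $f(x)-v_r\le\epsilon$.

*Proof:* (i) Lemma 2.3 gives $\mathcal K=\operatorname{cl}\mathcal W$, and Lemma 2.2 computes $\mathcal W$. We have $\mathcal S\subseteq\mathcal E$, and if $x\in\mathcal E$ then $G^kx\in\mathcal S$ for large $k$.

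(ii) We may assume $\mathcal K\ne\emptyset$. We first find a point $z\in\mathcal S\cap\operatorname{ri}\mathcal K$. Write $\mathbb R^n=V_0\oplus V_1$ with $V_0=\ker G^n$ and $V_1=\operatorname{im}G^n$. Then $\mathcal E=V_0+(\mathcal E\cap V_1)$. The map $G$ is invertible on $V_1$ and sends $\mathcal E\cap V_1$ onto itself, so it preserves $\operatorname{ri}(\mathcal E\cap V_1)$, which is a subset of $\operatorname{ri}\mathcal E$. We can take $z=G^kx$ with $x\in\operatorname{ri}(\mathcal E\cap V_1)$ and $k$ large.

By (4), there is an $r_0$ such that $\mathcal K'=\mathcal K\cap\mathcal S_{r_0}$ coincides with $\mathcal S$ near $z$. These two convex sets therefore have the same affine hull. Moreover, $\operatorname{cl}(\mathcal E\cap\mathcal K')=\mathcal K'$, since the half-open segment from $z$ to any point of $\mathcal K'$ lies in $\mathcal K'\cap\operatorname{ri}\mathcal K$.

Now apply Lemma 2.1 to the sets $\Omega_k\cap\mathcal K'$. Their intersection is $\mathcal S$, and their constraint at infinity is $\mathcal K'$. As $\dim\mathcal S=\dim\mathcal K'$, alternative (b) holds, so $v_r=v$ for large $r$. Each $v_r$ is the infimum of a semialgebraic function on a semialgebraic set.

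(iii) For an algebraic $x\in\mathcal W$, Lemma 2.2 gives a time after which the trajectory stays in $\Omega$, so we can decide whether $x\in\mathcal S$. Since $\mathcal S$ meets $\operatorname{ri}\mathcal K$, we have $\operatorname{ri}\mathcal S\subseteq\operatorname{ri}\mathcal K\subseteq\mathcal W$. Algebraic points are dense in $\operatorname{ri}\mathcal S$, because $\operatorname{aff}\mathcal S=\operatorname{aff}\mathcal K'$ is defined over $\mathbb A$. By (ii) and the continuity of $f$, a search over all pairs $(x,r)$ succeeds. ■

The field $\mathbb A$ cannot be replaced by a smaller one, even for rational linear programs over a box. Let $\alpha\in\mathbb A$ have degree $n\ge2$, and let $C$ be its companion matrix, with eigenvector $w=(1,\alpha,\ldots,\alpha^{n-1})$. Choose rationals $m,s$ with $m|\alpha-s|<1<m|\alpha'-s|$ for every other conjugate $\alpha'$. Take $G=m(C-sI)$ and $\Omega=\{|x_1|\le1,\ \|x\|_\infty\le R\}$, with rational $R\ge\|w\|_\infty$. Then $\mathcal S$ is the segment $[-w,w]$, and the minimum of $x_2$ is $-|\alpha|$.

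Discrete time is also essential. For $\dot x_1=-x_1+x_2$, $\dot x_2=-x_2$ and the constraint $0\le x_1\le1$, the largest feasible initial value of $x_2$ is the transcendental number $e$.

*Corollary 2.5:* Let $G$ be arbitrary and let $f$ be strictly convex and coercive. If (1) is feasible, its optimal solution is algebraic. When $\Omega$ is given by a conjunction of polynomial inequalities $g_i\ge0$, exact solution of this class of problems is Turing equivalent to Positivity.

*Proof:* The unique minimizer $x^{(r)}$ of $f$ on $\mathcal K\cap\mathcal S_r$ is algebraic and computable. By Theorem 2.4, it is the minimizer on $\mathcal S$ for large $r$. We stop as soon as $x^{(r)}\in\mathcal S$. This takes one Positivity query per inequality, since $g_i(G^kx^{(r)})$ is a linear recurrence sequence. Conversely, with $\Omega=\{a^Tx\ge0\}$ and $G=H$, the minimum of $\|x-x_0\|^2$ is zero exactly when $a^TH^kx_0\ge0$ for all $k$. ■

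## III. An exact algorithm

With a linear objective, a relaxation may have a whole face of minimizers, and we must decide whether that face meets $\mathcal S$. A face need not be invariant, so Lemma 2.3 no longer applies. The infimum may also be unattained. We handle both difficulties by working with a class of problems that is closed under slicing and projection. Throughout Sections III and IV, the instance is nonresonant and "the oracle" decides Simple Positivity.

A *system* in $d$ variables is a finite list of quantifier-free formulas $\Phi_i(x,Y)$ over $\mathbb A$, with $x\in\mathbb R^d$ and $Y\in\mathbb R^{n\times n}$, such that every set

$$\Omega_{i,k}=\{x:\Phi_i(x,G^k)\}$$

is closed and convex. We put $\Omega_k=\bigcap_i\Omega_{i,k}$ and use the notation (3). When working under (N3), we also require each $\Phi_i$ either not to involve $Y$ or to have the form

$$h_1(Y)\ne0\ \text{ or }\ \cdots\ \text{ or }\ h_s(Y)\ne0\ \text{ or }\ a(Y)^Tx\le b(Y), \tag{6}$$

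where $s\ge0$ and $h_j,a,b$ are affine in $Y$. The following operations turn systems into systems, effectively.

- *Adding* a closed convex semialgebraic constraint that does not involve $Y$.
- *Substituting* $x=x_0+Bx'$, with $x_0$ and $B$ over $\mathbb A$.
- *Passing to recession cones*, given an algebraic $z\in\mathcal S$. The new formula is "$\Phi_i(z+\sigma x,Y)$ for all $\sigma\ge0$". In (6), we simply replace $b$ by $0$.
- *Sweeping* along an algebraic vector $w$, which replaces each $\Omega_{i,k}$ by $\operatorname{cl}(\Omega_{i,k}+\mathbb Rw)$. In general this is done by quantifier elimination. In (6), we append the alternative $a(Y)^Tw\ne0$.

After adding an epigraph variable, problem (2) becomes the minimization of a linear function over the mixed-integer points of a system. Its formulas are $Yx\in\Omega$, $x\in X$ and $f(x)\le x_{n+1}$. Under (N3), we use one formula for each inequality of $\Omega$.

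We need the following consequence of the Subspace Theorem.

*Growth theorem* [21], [22]: Let $\eta_1,\ldots,\eta_s$, with $s\ge1$, be algebraic numbers of modulus one such that no ratio $\eta_i/\eta_j$ with $i\ne j$ is a root of unity. Let $\gamma_1,\ldots,\gamma_s$ be nonzero algebraic numbers. For every $\theta\in(0,1)$, we have $|\sum_i\gamma_i\eta_i^k|\ge\theta^k$ for all large $k$.

Let $N$ be the number of connected components of $\mathbb T$. These are the sets $\mathbb T_\ell=\operatorname{cl}\{U^k:k\equiv\ell\bmod N\}$. Each is a translate of a torus, so a polynomial either vanishes on $\mathbb T_\ell$ or is nonzero on a dense open subset of it. The eigenvalues of $U^N$ generate a torsion-free group, because a character of the connected group $\mathbb T_0$ with finite image is trivial.

If a polynomial $q$ over $\mathbb A$ does not vanish identically on $\mathbb T_\ell$, then $q(U^{\ell+Nj})$ is therefore a sum of the kind in the growth theorem. Thus, for every $\theta\in(0,1)$,

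$$|q(U^k)|\ge\theta^k\quad\text{for all large }k\equiv\ell\bmod N. \tag{7}$$

For rational $\theta$, the oracle finds a threshold in (7): query successive tails of the simple recurrence sequence $q(U^k)^2-\theta^{2k}$, $k\equiv\ell\bmod N$, until the answer is yes. This is our only use of the oracle.

*Lemma 3.1:* For every system, $\mathcal K$ is semialgebraic and computable. With the oracle, one can decide whether a given algebraic point lies in $\mathcal S$.

*Proof:* Let $\Phi$ be the conjunction of the $\Phi_i$, and define

$$\Gamma(x)=\{\tau\in\mathbb T:\Phi(x,D^t\tau)\text{ holds for all large }t\},\qquad \mathcal V=\{x:\Gamma(x)\text{ is dense in }\mathbb T\}.$$

By Lemma 2.2, $\mathcal V$ is semialgebraic and computable. We show that $\mathcal E\subseteq\mathcal V$ and that every algebraic point of $\mathcal V$ lies in $\mathcal E$. This gives $\mathcal K=\operatorname{cl}\mathcal V$.

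Fix a real $x$. For $t\ge n$, expand each polynomial $g$ occurring in $\Phi$ as

$$g(x,D^t\tau)=\sum_jt^{e_j}\mu_j^t\,q_j(x,\tau),$$

ordered as in Lemma 2.2. On each component $\mathbb T_\ell$, call the first $q_j(x,\cdot)$ that does not vanish identically the *leading coefficient*. If there is none, the whole sum is zero on that component.

Let $O\subseteq\mathbb T$ be the dense open set on which no leading coefficient vanishes. On $O$, the eventual signs are those of the leading coefficients. They are locally constant, and they are reached uniformly on compact subsets of $O$. Hence $O\setminus\Gamma(x)$ is open, and it is empty exactly when $x\in\mathcal V$.

If $x\notin\mathcal V$, take a compact subset of $O\setminus\Gamma(x)$ with nonempty interior in $\mathbb T$. It contains $U^k$ for infinitely many $k$, and $\Phi(x,G^k)$ fails for all large such $k$. So $x\notin\mathcal E$.

Now let $x$ be algebraic. We claim that, with the oracle, one can compute a $k_0$ such that for $k\ge k_0$ we have $U^k\in O$ and each $g(x,G^k)$ has the sign of its leading coefficient at $U^k$. Consider a leading term $t^e\mu^tq$ on $\mathbb T_\ell$. If $q$ is constant on $\mathbb T_\ell$, elementary estimates suffice. If it is not constant, then $e=0$, for the following reasons.

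- Under (N1), all $e_j$ are zero.
- Under (N2), each $\mathbb T_\ell$ is a single point, so this case does not occur.
- Under (N3), $g$ is affine in $Y$, so terms with $e\ge1$ come only from eigenvalues that are not semisimple. These are not rotating. On their generalized eigenspaces, $\tau$ acts by roots of unity that are constant on $\mathbb T_\ell$.

Since $e=0$, every later term has $\mu_j<\mu$. Choose a rational $\theta\in(0,1)$ with $\theta\mu>\mu_j$ for all of them. By (7), the leading term eventually has absolute value at least $(\theta\mu)^k$, so it dominates from a computable time on. This proves the claim.

If $x\in\mathcal V$ is algebraic, then $O\subseteq\Gamma(x)$, and so $x\in\Omega_k$ for all $k\ge k_0$. Thus $x\in\mathcal E$, and $x\in\mathcal S$ if and only if $x\in\mathcal S_{k_0}$. Points outside $\mathcal V$ are not in $\mathcal S$. ■

For a nonempty set $C\subseteq\mathbb R^d$, let $L(C)$ be the linear space of vectors $u$ for which $|u^Tx|$ is bounded on $C$.

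*Theorem 3.2:* With the oracle, the following can be done for every system and every algebraic vector $c$: decide whether $\mathcal S$ is empty, compute $\operatorname{aff}\mathcal S$, and solve $\inf_{\mathcal S}c^Tx$ exactly. If $\mathcal S$ is full-dimensional, one can also compute $L(\mathcal S)$. Both spaces are defined over $\mathbb A$.

*Proof:* The algorithm has five parts.

- **Computation of the affine hull.** Compute $\mathcal K$. If it is empty, so is $\mathcal S$. Otherwise run two searches in parallel. The first looks for an $r$ with $\dim(\mathcal K\cap\mathcal S_r)<\dim\mathcal K$. The second uses Lemma 3.1 to look for $1+\dim\mathcal K$ affinely independent algebraic points of $\mathcal S$. Since $\operatorname{aff}\mathcal K$ is defined over $\mathbb A$, Lemma 2.1 shows that exactly one search succeeds.

  If the second succeeds, then $\operatorname{aff}\mathcal S=\operatorname{aff}\mathcal K$. If the first succeeds, then either $\mathcal K\cap\mathcal S_r$ is empty and we stop, or we substitute a parametrization of its affine hull and repeat with fewer variables.

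  This decides emptiness and finds an algebraic point of any nonempty $\mathcal S$. After a substitution, we may assume from now on that $\mathcal S$ is full-dimensional.

- **Computation of a recession direction.** The recession cone of $\mathcal S$ is the intersection of the recession cones of the $\Omega_{i,k}$, so it is the feasible set of a system. Add the constraints $w_j=\pm1$, one at a time, and apply the first part. This finds a nonzero algebraic recession direction $w$, or shows that no nonzero direction exists. We may also impose $c^Tw\le0$.

- **Projection along a recession direction.** Given such a $w$, add the constraint $x\in\mathcal K$ to the system. This changes neither $\mathcal S$ nor $\mathcal E$. Sweep along $w$, and call the new feasible set $\mathcal S'$. We claim that
  $$\mathcal S'=\operatorname{cl}(\mathcal S+\mathbb Rw). \tag{8}$$
  The inclusion $\supseteq$ is clear. For the other, take $x\in\mathcal S'$, $z\in\operatorname{int}\mathcal S$ and $0<\epsilon<1$, and put $x'=(1-\epsilon)x+\epsilon z$. Let $C$ be $\mathcal K$ or any $\Omega_{i,k}$. Then $x'$ lies in the interior of $\operatorname{cl}(C+\mathbb Rw)$, which equals $\operatorname{int}C+\mathbb Rw$. As $w$ is a recession direction of $C$, we have $x'+\sigma w\in\operatorname{int}C$ for all large $\sigma$.

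  In particular, $x'+\sigma_0w\in\operatorname{int}\mathcal K\subseteq\mathcal E$ for some $\sigma_0$. This point violates only finitely many constraints. Increasing $\sigma$ repairs those and preserves all others. Hence $x'\in\mathcal S+\mathbb Rw$, and letting $\epsilon\to0$ proves (8).

  Restricting $\mathcal S'$ to $w^\perp$ gives a system in $d-1$ variables. Its feasible set is the closure of the orthogonal projection of $\mathcal S$, and is again full-dimensional.

- **Computation of the optimal value.** Look for a nonzero recession direction with $c^Tw\le0$. If the one found has $c^Tw<0$, the value is $-\infty$. If it has $c^Tw=0$, project along it. This preserves the value and removes a variable.

  If there is no such direction, the sublevel sets of $c^Tx$ on $\mathcal S$ are compact, so the value is attained. Compute $v_r=\inf_{\mathcal K\cap\mathcal S_r}c^Tx$ for $r=0,1,\ldots$. Whenever $v_r$ is finite, use the first part to test whether $\mathcal S\cap\{c^Tx\le v_r\}$ is nonempty. By Lemma 2.1(b) this eventually happens, and $v_r$ is then the optimal value.

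  Once a finite value $v$ is known, apply the first part to the original system with $c^Tx\le v$ added. This decides attainment and gives an algebraic optimal point if the value is attained.

- **Computation of $L(\mathcal S)$.** If $\mathcal S$ has no nonzero recession direction, it is bounded and $L(\mathcal S)=\mathbb R^d$. Otherwise take such a direction $w$. Then $L(\mathcal S)$ consists of the vectors in $w^\perp$ whose linear functions are bounded on the projection of $\mathcal S$, and we recurse on the projected system. ■

## IV. Handling integer variables by branching

Let $\Lambda=\mathbb Z^p\times\mathbb R^{d-p}$. A *branching direction* for a convex set $C$ is a nonzero vector in $L(C)\cap(\mathbb Z^p\times\{0\})$.

We use the following form of the flatness theorem: if a convex subset of $\mathbb R^p$ has nonempty interior and no interior integer point, then some nonzero integer linear function is bounded on it [23]. Applying this to the projection of $C$ onto the first $p$ coordinates shows that

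$$\text{a full-dimensional convex set with no branching direction has an interior point in }\Lambda. \tag{9}$$

*Theorem 4.1:* Every nonresonant instance of (2) can be solved exactly with an oracle for Simple Positivity. In particular, and unconditionally, its optimal value is algebraic when finite, and it has an algebraic optimal point whenever it has an optimal point.

*Proof:* We solve $\inf\{c^Tx:x\in\mathcal S\cap\Lambda\}$ for every system, by induction on $d$. Theorem 3.2 covers the case $p=0$ and detects whether $\mathcal S$ is empty. So assume $p\ge1$ and $\mathcal S\ne\emptyset$.

The integer points of an affine space over $\mathbb A$ form a computable, possibly empty, translate of a lattice. Indeed, expanding its equations in a $\mathbb Q$-basis of a number field gives rational equations with the same integer solutions. In particular, once $L(C)$ is known, we can find a branching direction or show that none exists.

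- **Reduction to full dimension.** Suppose $M=\operatorname{aff}\mathcal S\ne\mathbb R^d$. Parametrize the integer points in the projection of $M$ onto the first $p$ coordinates, and then the fibers of this projection. Either $M\cap\Lambda$ is empty, or it is the image of some $\mathbb Z^{p'}\times\mathbb R^{d'-p'}$, with $d'<d$, under an affine map over $\mathbb A$. Substitute this map and use induction.

- **Branching.** Suppose $\mathcal S$ is full-dimensional and has a branching direction $u$. Compute the infimum and supremum of $u^Tx$ on $\mathcal S$. For each integer $j$ in this range, add the constraint $u^Tx=j$. The previous case solves each of these finitely many problems, and together they solve the original one.

- **The remaining case.** Suppose $\mathcal S$ is full-dimensional and has no branching direction. By (9), $\mathcal S\cap\Lambda$ contains a rational point $z$, which we find by enumeration and Lemma 3.1. If $c=0$, we are done. Otherwise replace $\mathcal S$ by the full-dimensional set
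  $$\mathcal S'=\mathcal S\cap\{c^Tx\le c^Tz+1\}.$$
  This changes neither the value nor the optimal points. If $\mathcal S'$ has a branching direction, branch on it.

  If it has none, we claim that the mixed-integer value equals the continuous value $v=\inf_{\mathcal S'}c^Tx$. Let $t>v$, and choose $y\in\mathcal S'$ with $c^Ty<t$. Since $c^Tx$ is bounded above on $\mathcal S'$, for small $\delta>0$ we have
  $$(1-\delta)y+\delta\mathcal S'\subseteq\mathcal S'\cap\{c^Tx\le t\}.$$
  The set on the left is full-dimensional and has no branching direction, so it meets $\Lambda$ by (9). This proves the claim, and Theorem 3.2 computes $v$. If $v$ is finite, adding $c^Tx=v$ gives a lower-dimensional problem that decides attainment and yields an optimal point. ■

## V. The role of the oracle and of resonance

The oracle cannot be weakened, even for linear programs with stable dynamics over a polytope.

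*Theorem 5.1:* Positivity reduces to computing the optimal value of (1) when $f$ is linear, $\Omega$ is a polytope and $G$ has spectral radius less than one. Simple Positivity reduces to the case where $G$ is also diagonalizable. Hence exact solution of nonresonant instances of (2) is Turing equivalent to Simple Positivity.

*Proof:* Given $H,a,x_0$, choose rationals $\epsilon>0$ and $R$ with $\epsilon\|H\|_\infty<1$ and $R>2\|x_0\|_\infty$. In the variables $(s,x)$, take $G=\operatorname{diag}(0,\epsilon H)$, $f=-s$ and

$$\Omega=\{(s,x):\ 0\le s\le1,\ \ \|x-x_0\|_\infty\le R(1-s),\ \ a^Tx\ge0\}.$$

The feasible set is compact and contains the origin. The value is $-1$ if and only if $(1,x_0)$ is feasible. For $k\ge1$, the trajectory of this point is $(0,\epsilon^kH^kx_0)$, which satisfies the first two constraints. So the value is $-1$ exactly when $a^TH^kx_0\ge0$ for all $k$. ■

In particular, a computable bound on $r$ in Theorem 2.4(ii) would decide Positivity. For many matrices, however, the oracle can be implemented.

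*Corollary 5.2:* Problem (2) can be solved exactly, with no oracle, in each of the following cases:

(i) $G$ has no rotating eigenvalue;

(ii) $G$ is diagonalizable and has exactly one conjugate pair of rotating eigenvalues;

(iii) $\Omega$ is given by linear inequalities, the rotating eigenvalues are semisimple, and any two of them with the same modulus are equal or conjugate.

Cases (i) and (ii) cover all instances with $n\le3$. The condition on $G$ in (iii) holds on an open dense set of matrices in every dimension.

*Proof:* We only need a threshold in (7) for nonconstant leading coefficients $q$. In case (i) there are none. In cases (ii) and (iii), $q$ involves only one rotating pair $\lambda,\bar\lambda$. In (iii), this is because the polynomials are affine in $Y$, so $q$ involves only eigenvalues of one modulus.

Thus, for $k\equiv\ell\bmod N$, we have $q(U^k)=Q(\omega^k)$, where $\omega=\lambda/|\lambda|$ is not a root of unity and $Q$ is a nonzero Laurent polynomial with algebraic coefficients. For each algebraic $\zeta$, Baker's theorem [24] gives computable $C$ and $k_0$ such that $|\omega^k-\zeta|\ge k^{-C}$ for $k\ge k_0$. Applying this to the roots of $Q$ gives the threshold.

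If $n\le3$ and some eigenvalue is rotating, then all eigenvalues are distinct and (ii) holds. Finally, the matrices whose eigenvalues are simple and share a modulus only with their conjugates form an open dense set. ■

Our last result shows what an extension of Theorem 4.1 to all matrices would have to accomplish. It is a variation on the Diophantine hardness argument of [15]. Recall that a real number $\xi$ is *badly approximable* if $\inf_{k\ge1}k\operatorname{dist}(k\xi,\mathbb Z)>0$.

*Proposition 5.3:* Suppose $\cos2\pi\xi$ is a given rational number. One can construct a rational instance of (2), with $n=9$, $p=0$, $X$ a linear subspace and $\Omega$ a halfspace, that is feasible if and only if $\xi$ is badly approximable.

*Proof:* The rational sequence $u_k=k^2(1-\cos2\pi k\xi)$ satisfies the recurrence with characteristic polynomial

$$(z-1)^3(z^2-2z\cos2\pi\xi+1)^3.$$

Write $u_{k+1}=a^TG^kx_0$ with $G$ the companion matrix, and take $X=\mathbb Rx_0$ and $\Omega=\{a^Tx\ge1\}$. As $u_k\ge0$, the instance is feasible exactly when $\inf_{k\ge1}u_k>0$. The claim follows from

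$$8\operatorname{dist}(k\xi,\mathbb Z)^2\le1-\cos2\pi k\xi\le2\pi^2\operatorname{dist}(k\xi,\mathbb Z)^2.\qquad\blacksquare$$

We know of no method for deciding this property, even with a Positivity oracle. By Theorem 2.4, the difficulty does not affect the feasibility of (1) or the algebraicity of its optimal value, whatever the matrix $G$.
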